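\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Square-Root Rates for Differentially Private Estimation and\\ Stochastic Convex Optimization in Every Norm}
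\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of differential privacy (DP) in an arbitrary $d$-dimensional normed space.
In Euclidean space this cost scales as $\sqrt d$, but the known bounds for general norms can be linear in $d$.
We show that $\sqrt d$ suffices in every norm.
Any estimator can be made $\rho$-concentrated DP with $\tilde O(\sqrt{d/\rho})$ times as many samples and $O(\log d)$ times the error.
For bounded mean estimation and stochastic convex optimization, over any convex domain and gradient set, we attain the optimal average regret of online learning at horizon $\min\{n,\rho n^2/d\}$, up to logarithmic factors.
Our algorithms turn the concentrated DP Fano inequality of Kamath, Liu, and Zhang into a mechanism, and take exponential time.
The same inequality shows that the factor $\sqrt d$ is necessary in every norm.
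\end{abstract}

\section{Introduction}

Many learning tasks ask for a vector in $\R^d$, given samples $x_1,\dots,x_n$ from an unknown distribution $\cD$.
In \emph{mean estimation}, the error is the distance to the mean of $\cD$ in some norm.
In \emph{stochastic convex optimization} (SCO), it is the excess population risk for a convex loss that is Lipschitz in some norm.
For many norms, both tasks can be solved with a number of samples independent of $d$.
Under \emph{differential privacy} (DP)~\cite{DMNS06} this is no longer so, and we ask how large the dependence on $d$ has to be.

For the Euclidean norm the answer is $\sqrt d$.
This is known for mean estimation~\cite{BUV14} and for SCO~\cite{BST14,BFTT19}.
It is also known for the aggregation step~\cite{NSV16,HSU24,KLTY25} of the subsample-and-aggregate method~\cite{NRS07}, which makes an arbitrary estimator private.
The results for SCO extend to $\ell_p$ norms with $p\le2$~\cite{AFKT21,BGN21}, and to norms with a strongly convex regularizer of small range~\cite{GLLST23}.
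For mean estimation in a general norm, the best Gaussian noise was characterized in~\cite{NT24}.

These results rely on a quadratic structure that fits the norm: an ellipsoid to shape the noise, or a strongly convex regularizer.
A general norm has no such structure, and the bounds can degrade to $d$, the cost of the exponential mechanism~\cite{MT07}.
Even for $\ell_p$ with $2<p<\infty$, the known SCO bounds need $d^{1-1/p}$ samples to reach constant accuracy.
Gopi, Lee, Liu, Shen, and Tian~\cite{GLLST23} asked for the right rate in this case, and the question was raised again in~\cite{NSB26}.

Lower bounds suggest that the norm should not matter.
In their work on heavy-tailed SCO, Kamath, Liu, and Zhang~\cite{KLZ21} proved a Fano inequality for $\rho$-concentrated DP (CDP), which says that a mechanism conveys $O(\rho n^2)$ nats about a parameter.
Every unit ball contains $e^{\Theta(d)}$ well-separated points, so this inequality gives the threshold $n\approx\sqrt{d/\rho}$ for all norms.
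The problem we consider is whether algorithms can reach this threshold in every norm.

\subsection{Results}

We show that they can, up to logarithmic factors.
Our first result applies to an arbitrary estimator.

\begin{theorem}[Informal, see Theorem~\ref{thm:agg} and Corollary~\ref{cor:agg}]\label{thm:intro-agg}
Let $\|\cdot\|$ be any norm on $\R^d$, and let $\rho\le1$.
Suppose a non-private estimator uses $k$ samples and has expected error $a$ for a parameter in a known ball of radius $R$.
Then there is a $\rho$-CDP estimator which uses
\[
k\cdot\tilde O\Big(\sqrt{d\log(R/a)/\rho}\Big)
\]
samples and has error $O(a\log d)$ with probability at least $0.9$.
\end{theorem}

To our knowledge, the methods previously available for a general norm lose a polynomial factor relative to this bound.
A Euclidean aggregator run in the John ellipsoid multiplies the error by $\sqrt d$.
The exponential mechanism over a net multiplies the sample size by $d$.

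When the data or gradients are bounded, we obtain a sharper rate.
Suppose they lie in a symmetric convex body $G$.
Let $\cR_m$ be the sequential Rademacher complexity of the problem (Definition~\ref{def:rad}).
Up to constants, this is the optimal average regret of $m$ rounds of non-private online linear optimization.

\begin{theorem}[Informal, see Theorems~\ref{thm:mean} and~\ref{thm:sco}, and Corollary~\ref{cor:law}]\label{thm:intro-sco}
For mean estimation in any norm with data in $G$, and for SCO on any compact convex domain with subgradients in $G$, there is a $\rho$-CDP algorithm with expected error
\[
\tilde O(\cR_{m^*}),\qquad m^*=\big\lceil\min\{n,\ \rho n^2/d\}\big\rceil .
\]
\end{theorem}

No smoothness is assumed.
If online learning reaches a given accuracy in $m$ rounds, then $m+\sqrt{dm/\rho}$ private samples reach it too, up to logarithmic factors.
By Lemma~\ref{lem:cdp}, both theorems also hold under $(\varepsilon,\delta)$-DP, with $\rho=\Theta(\varepsilon^2/\log(1/\delta))$ for $\varepsilon\le1$.

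The closest earlier result is that of~\cite{GLLST23}.
Given a $1$-strongly convex regularizer of range $H$, it obtains excess risk $O(\sqrt{H/m^*})$ under $(\varepsilon,\delta)$-DP.
Since $\cR_m=O(\sqrt{H/m})$, Theorem~\ref{thm:intro-sco} recovers this up to logarithmic factors.
However, $H$ can be polynomial in $d$ even when the regret is dimension-free.
Whenever $\cR_m=O(m^{-1/p})$, we obtain
\[
\tilde O\bigg(\frac1{n^{1/p}}+\Big(\frac{\sqrt d}{\sqrt\rho\,n}\Big)^{2/p}\bigg).
\]
This covers every norm that is uniformly convex of power type $p$~\cite{Pis75}.
For $\ell_p$ it improves on the bound $\tilde O\big(d^{1/2-1/p}/\sqrt n+d^{1-1/p}/(\sqrt\rho n)\big)$ of~\cite{BGN21,GLLST23} in high dimension.
That bound was known to be tight in low dimension~\cite{ABGMU22}.

\begin{theorem}[Informal, see Theorems~\ref{thm:lb} and~\ref{thm:lb-lp}]
In every norm, $\rho$-CDP aggregation needs $\Omega(\sqrt{d\log(R/a)/\rho})$ points.
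In every norm, mean estimation and SCO on the unit ball need $\Omega(\sqrt{d/\rho})$ samples to reach small constant error.
For SCO on the $\ell_p$ ball with $2\le p\le\infty$, the whole rate of Theorem~\ref{thm:intro-sco} is optimal under CDP, up to logarithmic factors.
\end{theorem}

In particular, the private sample complexity at fixed small accuracy is $\tilde\Theta(\sqrt{d/\rho})$ for every family of norms with a dimension-free polynomial regret rate.

These results concern sample complexity only: the algorithms work with nets of size exponential in $d$.
We do not know whether the factor $\log d$ in Theorem~\ref{thm:intro-agg} is needed, or whether $\cR_m$ can be replaced by its non-sequential version.
We also do not claim that $\cR_{m^*}$ is the optimal rate for each individual domain and gradient set.

\subsection{Techniques}

We build on two ideas from~\cite{KLZ21}.
The first is the information count behind their Fano inequality, which we use as a target for algorithm design.
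We keep a posterior over a net and repeatedly ask a vector-valued query with Gaussian noise.
A query with sensitivity $\Delta$ and variance $V$ under the posterior reveals about $V/\Delta^2$ nats per unit of privacy budget.
To match the Fano bound we therefore need, for every posterior that is still spread out, a query with $V/\Delta^2\approx n^2$.
We obtain such queries from nonlinear embeddings into Hilbert space that depend on the posterior.
The outer loop is a relative of private multiplicative weights~\cite{HR10}.
For normed spaces, it plays the role of the CDP analogue of the exponential mechanism whose absence is noted in~\cite{BBNS19}.

The embeddings are a variant of Naor's average John theorem~\cite{Nao21}.
We prove the version we need, which allows smoothness at a single scale.
The proof uses the Markov chain method of~\cite{Bal92,Nao17} and the forward--backward martingale decomposition as in~\cite{NPSS06}.
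Related tools were applied to nearest neighbor search in~\cite{ANNRW18}.
For Theorem~\ref{thm:intro-sco}, we embed the mean of $m$ resampled records in such a way that each draw has influence $1/\sqrt m$.
The sensitivity is then $\sqrt m/n$, which explains the horizon $m=\rho n^2/d$.

The second idea from~\cite{KLZ21} is that a mean oracle inside a gradient method should accept a large variance in return for a small bias, because only the bias accumulates.
They achieve this by truncating less.
We achieve it in a general geometry by multilevel randomization~\cite{BG15,ACJJS21}, which has been used for private optimization in~\cite{GGKKM24}.
The new point is that each level estimates the gradient in its own seminorm, defined by a Bregman ball around the current iterate.
Localization~\cite{FKT20,AFKT21} then turns the empirical guarantee into a population guarantee.

\section{Preliminaries}

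We write $|\cdot|$ for the Euclidean norm.
For a vector-valued function $h$ and a distribution $\pi$, let $\Var_\pi(h)=\E_\pi|h-\E_\pi h|^2$.
The letter $C$ denotes a sufficiently large universal constant.
Minimizers, subgradients and nearest points are chosen by fixed measurable rules.

\subsection{Privacy Preliminaries}

Two datasets are neighbors if they differ in one entry.

\begin{definition}[CDP~\cite{BS16}]
An algorithm $M$ is $\rho$-CDP if, for all neighbors $X,X'$ and all $\gamma>1$, the R\'enyi divergence of order $\gamma$ between $M(X)$ and $M(X')$ is at most $\rho\gamma$.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:cdp}
If $|F(X)-F(X')|\le\Delta$ for all neighbors, then $F(X)+\mathcal N(0,vI)$ is $\frac{\Delta^2}{2v}$-CDP.
The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
A $\rho$-CDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
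\end{lemma}

\begin{lemma}[CDP Fano inequality {\cite[Theorem 1.4]{KLZ21}}]\label{lem:fano}
Let $\cV$ be a finite subset of a metric space, with pairwise distances at least $r$.
Let $(P_v)_{v\in\cV}$ be distributions with pairwise total variation distance at most $\theta$.
Every $\rho$-CDP estimator $\hat v$ satisfies
\[
\frac1{|\cV|}\sum_{v\in\cV}\E_{X\sim P_v^n}\,\mathrm{dist}(\hat v(X),v)\ge\frac r2\Big(1-\frac{\rho(n^2\theta^2+n\theta)+\log2}{\log|\cV|}\Big).
\]
\end{lemma}

\subsection{Optimization Preliminaries}

Let $G\subset\R^d$ be an origin-symmetric convex body, and let $\|\cdot\|_G$ be the norm with unit ball $G$.
Its dual norm is $\|u\|_{G^\circ}=\max_{x\in G}\ip xu$.

\begin{definition}[Sequential Rademacher complexity~\cite{RST15}]\label{def:rad}
For a seminorm $\|\cdot\|$ on $\R^d$, let
\[
\cR_m(G,\|\cdot\|)=\frac1m\sup\E\Big\|\sum_{t=1}^m\epsilon_tx_t\Big\|.
\]
Here the $\epsilon_t$ are independent uniform signs, and the supremum is over all choices $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})\in G$.
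\end{definition}

Small complexity yields a smooth potential.
The next lemma is a fixed-horizon form of the constructions in~\cite{Pis75,SST11}, and is proved in Appendix~\ref{app:potential}.

\begin{lemma}\label{lem:potential}
Let $\alpha\ge\cR_m(G,\|\cdot\|)$, and let $q:\R^d\to\R$ be convex with $q(z+x)\le q(z)+\|x\|$ for all $z,x$.
There is a convex function $\Psi$ with $q\le\Psi\le q+\alpha m$ such that, for all $z,x$,
\begin{equation}\label{eq:smooth}
\Psi(z+x)+\Psi(z-x)-2\Psi(z)\le2\alpha\big(\|x\|_G+\|x\|_G^2\big).
\end{equation}
\end{lemma}

\subsection{Problem Setup}

In SCO we receive $X\sim\cD^n$ and output $w^{priv}\in\cW$.
The population risk is $L_\cD(w)=\E_{x\sim\cD}\,\ell(w,x)$, and $w^*$ is a minimizer of it over $\cW$.
The error of an algorithm is $\E[L_\cD(w^{priv})-L_\cD(w^*)]$.
We write $L_S$ for the average loss on a dataset $S$.

\begin{assumption}\label{assn}
The set $\cW\subset\R^d$ is compact and convex.
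For every $x$, the loss $\ell(\cdot,x)$ is convex on $\cW$ and has a subgradient $\nabla\ell(w,x)\in G$ at every $w\in\cW$.
\end{assumption}

Each loss is then $1$-Lipschitz in $\|\cdot\|_{G^\circ}$.
We set $\cR_m(G,\cW)=\cR_m(G,\|\cdot\|)$ for the seminorm $\|z\|=\max_{u,w\in\cW}\ip z{u-w}$.
By \emph{SCO on the unit ball of a norm} we mean that $\cW$ is that ball and $G$ is the dual ball.

\section{A Framework for Private Estimation}

Fix a finite set $\cY\subset\R^d$ of candidates.
The framework needs two inputs.
The first is a rule that turns a dataset $X$ into a distribution $\nu_X$ on $\cY$, concentrated near the target.
The second is a public rule that assigns a Euclidean-valued query $h_\pi$ on $\cY$ to each distribution $\pi$ of full support.
We require that, for all $\pi$, all $y,y'\in\cY$ and all neighbors $X,X'$,
\begin{equation}\label{eq:framework}
|h_\pi(y)-h_\pi(y')|\le B,\qquad|\E_{\nu_X}h_\pi-\E_{\nu_{X'}}h_\pi|\le\Delta .
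\end{equation}
We write $\bar y_\pi$ for the mean of $\pi$.

\begin{algorithm}[H]
\caption{Private estimation framework}\label{alg:decode}
\begin{algorithmic}[1]
\State \textbf{Input:} dataset $X$, budget $\rho$, rules $\nu$ and $h$ satisfying \eqref{eq:framework}
\State Let $T=\lceil\rho B^2/\Delta^2\rceil$ and $\eta=\rho/(T\Delta^2)$, and let $\pi_1$ be uniform on $\cY$
\For{$t=1,\dots,T$}
\State $a_t=\E_{\nu_X}h_{\pi_t}+\mathcal N\big(0,\frac1{2\eta}I\big)$
\State $\pi_{t+1}(y)\propto\pi_t(y)\exp\big(-\frac\eta2|h_{\pi_t}(y)-a_t|^2\big)$
\EndFor
\State \textbf{Output:} $\hat y=\frac1T\sum_{t=1}^T\bar y_{\pi_t}$
\end{algorithmic}
\end{algorithm}

Progress is measured by
\begin{equation}\label{eq:Q}
Q(\pi)=\E_{y\sim\pi}|h_\pi(y)-\E_{\nu_X}h_\pi|^2=\Var_\pi(h_\pi)+|\E_\pi h_\pi-\E_{\nu_X}h_\pi|^2 .
\end{equation}
The first theorem says that $Q$ cannot remain large, since there are only $\log|\cY|$ nats to learn.
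The second supplies queries for which small variance forces $\pi$ to be concentrated.
They are proved in Appendices~\ref{app:decode} and~\ref{app:features}.

\begin{theorem}\label{thm:decode}
Algorithm~\ref{alg:decode} is $\rho$-CDP.
For every $X$, with probability at least $1-\beta$,
\[
\frac1T\sum_{t=1}^TQ(\pi_t)\le4\sup_\pi\Var_{\nu_X}(h_\pi)+\frac{8\Delta^2\log(|\cY|/\beta)}\rho .
\]
\end{theorem}

\begin{theorem}\label{thm:features}
Let $\|\cdot\|$ be a seminorm on $\R^d$, in which $\cY$ has diameter at most $D$.
Let $\varphi:\R^d\to[0,\infty)$ be convex and even, and vanish exactly at $0$.
Let $\Psi:\R^d\to\R$ be convex, with $\Psi\ge\|\cdot\|$ and
\[
\Psi(z+x)+\Psi(z-x)-2\Psi(z)\le\varphi(x)\quad\text{for all }z,x.
\]
For every $\pi$ of full support there is $f_\pi:\cY\to\R^{|\cY|}$ such that $|f_\pi(y)-f_\pi(y')|^2\le\varphi(2(y-y'))$ for all $y,y'$, and for every $\tau>0$,
\[
\E_\pi\|y-\bar y_\pi\|\le\Psi(0)+2\tau\Var_\pi(f_\pi)+\sqrt d\,e^{-\tau}D .
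\]
\end{theorem}

\section{Mean Estimation Oracles}

We instantiate the framework twice, with different choices of $\nu_X$ and $\Psi$.

\subsection{Arbitrary Estimators and Heavy-Tailed Data}

Here $\nu_X$ is the empirical distribution rounded to a net, and $\Psi$ is the norm itself.
One run of Algorithm~\ref{alg:decode} halves the radius of a ball known to contain the target.
The proof is in Appendix~\ref{app:agg}.

\begin{theorem}[Aggregation]\label{thm:agg}
Let $\|\cdot\|$ be a norm on $\R^d$ with $d\ge2$.
Let $R\ge2r>0$ and $J=\lceil\log_2(R/r)\rceil$, and suppose that
\begin{equation}\label{eq:agg-n}
\rho n^2\ge CJ\log d\cdot\big(d\log\log(16d)+\log(J/\beta)\big).
\end{equation}
There is a $\rho$-CDP algorithm which, given any $x_1,\dots,x_n\in\R^d$, outputs $\hat y$ such that, with probability at least $1-\beta$,
\[
\|\hat y-c\|\le C\log d\cdot\frac1n\sum_{i=1}^n\|x_i-c\|+r\qquad\text{for all }c\text{ with }\|c\|\le R .
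\]
\end{theorem}

\begin{corollary}\label{cor:agg}
Let $n$ satisfy \eqref{eq:agg-n} with $\beta=1/20$, and let $A$ be any estimator on $k$ samples.
There is a $\rho$-CDP estimator on $nk$ samples with the following guarantee.
Whenever $\E_{X\sim\cD^k}\|A(X)-c\|\le a$ and $\|c\|\le R$, its output is within $O(a\log d)+r$ of $c$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
Run $A$ on $n$ disjoint blocks and aggregate the results.
Each record affects one block.
By Markov's inequality, the average distance of the results to $c$ is at most $20a$ with probability at least $0.95$.
\end{proof}

\begin{remark}
Taking $A$ to be the sample mean gives heavy-tailed mean estimation in every norm.
For the Euclidean norm and coordinates of variance at most $1$, we have $a\le\sqrt{d/k}$.
With $N$ samples in total and $\rho\le1$, the error is $\tilde O\big(\sqrt d\,(\sqrt d/(\sqrt\rho N))^{1/2}\big)$, which is the optimal rate found in~\cite{KLZ21}.
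\end{remark}

\subsection{Bounded Data}

Now $\nu_X$ is the law of the rounded mean of $m$ records drawn with replacement, and $\Psi$ comes from Lemma~\ref{lem:potential}.
The proof is in Appendix~\ref{app:mean}.

\begin{theorem}[Mean estimation]\label{thm:mean}
Let $\|\cdot\|$ be a seminorm, and let $\alpha>0$ satisfy $\alpha\ge\cR_m(G,\|\cdot\|)$.
Suppose that
\[
\rho n^2\ge m\big(d\log(3m)+\log(1/\beta)\big).
\]
There is a $\rho$-CDP algorithm which, given any $x_1,\dots,x_n\in G$, outputs $\hat\mu\in G$ such that, with probability at least $1-\beta$,
\[
\Big\|\hat\mu-\frac1n\sum_{i=1}^nx_i\Big\|\le C_0\,\alpha\log(2dm).
\]
Here $C_0\ge1$ is a universal constant.
\end{theorem}

\section{Algorithms for SCO in Every Geometry}\label{sec:sco}

Mirror descent needs about $m$ steps to reach accuracy $\cR_m$.
Calling Theorem~\ref{thm:mean} at full accuracy in each step would require $\rho n^2\gtrsim dm^2$.
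We instead use an oracle which has small bias but seldom pays for an accurate estimate.

\subsection{A Low-Bias Gradient Oracle}

Let $m=2^J$ with $J\ge1$, and put $\alpha=\cR_m(G,\cW)$.
We may assume that $0\in\cW$, and that $\alpha>0$, since otherwise $\cW$ is a point.
Apply Lemma~\ref{lem:potential} with $q(z)=\max_{w\in\cW}\ip zw$, and let $\psi$ be the convex conjugate of the resulting $\Psi$.
Since $q\le\Psi\le q+\alpha m$, the function $\psi$ is finite exactly on $\cW$, where $-\alpha m\le\psi\le0$.
Choose $w(z)\in\partial\Psi(z)\subseteq\cW$, and define
\begin{align*}
D_z(u)&=\psi(u)+\Psi(z)-\ip zu,\\
\Gamma_z(v)&=\Psi(z+v)-\Psi(z)-\ip v{w(z)},\\
\|v\|_{z,k}&=\sup\big\{|\ip v{u-w(z)}|:\ u\in\cW,\ D_z(u)\le2^k\alpha\big\}.
\end{align*}
The divergence $D_z(u)$ is nonnegative, convex in each argument separately, and zero at $u=w(z)$.
Also $D_0(u)\le\alpha m$ on $\cW$.

\begin{lemma}\label{lem:local}
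For all $z,v\in\R^d$, $u\in\cW$ and integers $k\ge0$:
\begin{enumerate}
\item[(a)] $\Gamma_z(v)=\sup_{u'\in\cW}\{\ip v{u'-w(z)}-D_z(u')\}$.
\item[(b)] $\|u-w(z)\|_{G^\circ}\le D_z(u)+4\alpha$.
\item[(c)] $|\ip v{u-w(z)}|\le\|v\|_{z,k}\big(1+D_z(u)/(2^k\alpha)\big)$.
\item[(d)] $\cR_{2^k}(G,\|\cdot\|_{z,k})\le6\alpha$.
\end{enumerate}
\end{lemma}

Let $T=2^K$ be the least power of two with $T\ge384C_0m\log(2dT)$, and set
\[
\kappa=6C_0\log(2dT),\qquad\eta=\frac1{8\kappa},\qquad\beta=\frac1{3JTm},\qquad n_0=\lfloor n/J\rfloor,\qquad\Lambda=\log(2dm).
\]
Then $\eta T\ge8m$ and $T=O(m\Lambda)$.
Each of $J$, $K$, $\kappa$ and $\log(1/\beta)$ is $O(\Lambda)$.

The oracle receives a point $z$ and a block $S$ of $n_0$ records.
Its target is $g=\frac1{n_0}\sum_{x\in S}\nabla\ell(w(z),x)$.
For $0\le k\le K$, let $\hat\mu_k$ be the output of Theorem~\ref{thm:mean} on these subgradients, with seminorm $\|\cdot\|_{z,k}$, horizon $2^k$, complexity bound $6\alpha$, and budget
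\[
\rho_k=2^k\big(d\log(3T)+\log(1/\beta)\big)/n_0^2 .
\]
Let $\hat\mu_{-1}=0$.
The oracle draws a level $k\in\{0,\dots,K\}$ with probability $p_k\propto2^{-k}$, computes only $\hat\mu_k$ and $\hat\mu_{k-1}$, and returns
\[
\hat g=(\hat\mu_k-\hat\mu_{k-1})/p_k .
\]

For $k\ge0$, call $\hat\mu_k$ \emph{accurate} if $\|\hat\mu_k-g\|_{z,k}\le\kappa\alpha$.
By Lemma~\ref{lem:local}(d) and Theorem~\ref{thm:mean}, this holds with probability at least $1-\beta$.
For the utility analysis, the \emph{ideal oracle} replaces each inaccurate estimate by $g$.
The next lemma bounds its bias and the analogue of its variance.
Both lemmas are proved in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:oracle}
For all $z$, $S$ and $u\in\cW$, the ideal oracle satisfies
\[
|\ip{\E\hat g-g}{u-w(z)}|\le\kappa\big(\alpha+D_z(u)/T\big)\qquad\text{and}\qquad\E\,\Gamma_z(-\eta\hat g)\le(K+1)\alpha .
\]
\end{lemma}

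\subsection{Convex Setting}

Algorithm~\ref{alg:sco} runs regularized mirror descent on $J$ disjoint blocks, doubling the regularization from one block to the next.

\begin{algorithm}[H]
\caption{CDP-SCO in an arbitrary geometry}\label{alg:sco}
\begin{algorithmic}[1]
\State \textbf{Input:} disjoint blocks $S_1,\dots,S_J$ of $X$, each of size $n_0$
\State Draw independent levels $k_{j,t}\sim(p_k)$ for $1\le j\le J$ and $0\le t<T$
\State If $\sum_t2^{k_{j,t}}>T(2K+2+\log(1/\beta))$ for some $j$, output $w(0)$ and stop\label{line:cap}
\State $z^{(0)}=0$
\For{$j=1,\dots,J$}
\State $\lambda_j=2^{j-1}/m$ and $z_0=z^{(j-1)}$
\For{$t=0,\dots,T-1$}
\State Let $\hat g_t$ be the answer of the oracle on $(z_t,S_j)$ at level $k_{j,t}$
\State $z_{t+1}=(z_t-\eta\hat g_t+\eta\lambda_jz_0)/(1+\eta\lambda_j)$
\EndFor
\State $z^{(j)}=\frac1T\sum_{t=1}^Tz_t$
\EndFor
\State \textbf{Output:} $w^{priv}=w(z^{(J)})$
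\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convex]\label{thm:sco}
Suppose Assumption~\ref{assn} holds.
Let $m\ge2$ be a power of two, and let $\Lambda=\log(2dm)$.
If $n\ge Cm\Lambda$ and $\rho n^2\ge Cdm\Lambda^5$, then Algorithm~\ref{alg:sco} is $\rho$-CDP and
\[
\E[L_\cD(w^{priv})-L_\cD(w^*)]\le O(\Lambda^3)\cdot\cR_m(G,\cW).
\]
\end{theorem}

\begin{corollary}\label{cor:law}
Let $m^*=\lceil\min\{n,\rho n^2/d\}\rceil$.
Under Assumption~\ref{assn}, there is a $\rho$-CDP algorithm with expected excess risk $O(\log^8(2dn))\,\cR_{m^*}(G,\cW)$.
For every seminorm, there is a $\rho$-CDP estimator of the mean of a distribution on $G$ with expected error $O(\log^8(2dn))\,\cR_{m^*}(G,\|\cdot\|)$.
\end{corollary}

The proofs are in Appendices~\ref{app:sco} and~\ref{app:law}.
We have not optimized the powers of the logarithm.

\section{Lower Bounds}

All bounds in this section come from Lemma~\ref{lem:fano}, and are proved in Appendix~\ref{app:lb}.

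\subsection{Arbitrary Norms}

\begin{theorem}\label{thm:lb}
Let $\|\cdot\|$ be any norm on $\R^d$, and let $\rho\le1$.
\begin{enumerate}
\item[(a)] If $R\ge100r$, every $\rho$-CDP algorithm with the guarantee of Theorem~\ref{thm:agg} for $\beta=0.1$ has $\rho n^2=\Omega(d\log(R/r))$.
This holds with any factor in place of $C\log d$.
\item[(b)] For mean estimation of distributions on the unit ball, and for SCO on the unit ball, every $\rho$-CDP algorithm has worst-case expected error $\Omega\big(\min\{1,\sqrt d/(\sqrt\rho n)\}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Approximate DP does not remove the factor $\sqrt d$ from SCO in any norm.
By Milman's theorem~\cite{Mil85}, every $d$-dimensional normed space has a subspace $E$ and a linear map $A:E\to\R^{\lceil d/2\rceil}$ with $B_2\subseteq A(B_E)\subseteq CB_2$.
Here $B_E$ and $B_2$ are the unit balls of $E$ and of Euclidean space.
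Composing a Euclidean loss with $A$, on the domain $\{w\in B_E:|Aw|\le1\}$, transfers the Euclidean lower bounds of~\cite{BST14,BFTT19} up to a constant.
\end{remark}

\subsection{Optimality of the Horizon}

For SCO on the $\ell_p$ ball with $2\le p\le\infty$, Lemma~\ref{lem:rad}(c) gives $\cR_m\le2\chi_p(m)$, where
\[
\chi_p(m)=\min\big\{1,\ m^{-1/p},\ d^{1/2-1/p}m^{-1/2}\big\}.
\]
The lower bound $\Omega(\chi_p(n))$ holds without privacy (\cite{NY83,ABRW12}; see \cite[Table 1]{BGN21}).
The following theorem matches the other term of Corollary~\ref{cor:law}.

\begin{theorem}\label{thm:lb-lp}
Let $2\le p\le\infty$ and $\rho\le1$.
Every $\rho$-CDP algorithm for SCO on the unit ball of $\ell_p^d$ has worst-case expected excess risk $\Omega(\chi_p(\rho n^2/d))$.
\end{theorem}

\appendix

\section{Useful Inequalities}

We use four standard facts.
\begin{itemize}
\item \emph{Volume bounds.} In any norm on $\R^d$, a ball of radius $R$ contains an $r$-net of size at most $(1+2R/r)^d$, and an $r$-separated set of size at least $(R/r)^d$.
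\item \emph{John's theorem.} For every seminorm on $\R^d$ there is a Hilbertian seminorm $\|\cdot\|_H$ with $\|x\|_H\le\|x\|\le\sqrt d\,\|x\|_H$.
\item \emph{Efron--Stein inequality.} If a Euclidean-valued function of $m$ independent variables changes by at most $c$ when one variable changes, then its variance is at most $mc^2/2$.
\item \emph{Stability}~\cite{BE02}. If $|\ell(u(S),x)-\ell(u(S'),x)|\le\gamma$ for all $x$ and all neighbors $S,S'$, then $\E[L_\cD(u(S))-L_S(u(S))]\le\gamma$ for an i.i.d.\ sample $S$ from $\cD$.
\end{itemize}
If $\Psi$ is convex and $\xi\in\partial\Psi(z)$, then $\Psi(z-x)-\Psi(z)\ge-\ip\xi x$. Hence
\begin{equation}\label{eq:breg}
\Psi(z+x)-\Psi(z)-\ip\xi x\le\Psi(z+x)+\Psi(z-x)-2\Psi(z).
\end{equation}

\begin{lemma}\label{lem:rad}
Let $\cR_m=\cR_m(G,\|\cdot\|)$ and $\sigma=\max_{x\in G}\|x\|$.
\begin{enumerate}
\item[(a)] If $m\le m'$, then $m\cR_m\le m'\cR_{m'}$ and $\cR_{m'}\le2\cR_m$.
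\item[(b)] $\sigma=\cR_1\le\sqrt{2m}\,\cR_m$.
\item[(c)] For SCO on the unit ball of $\ell_p^d$ with $p\ge2$, we have $\cR_m\le2\chi_p(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), pad a sequence with zeros, or split it into $\lceil m'/m\rceil$ pieces of length at most $m$.
For (b), take all $x_t$ equal and use Khintchine's inequality.
For (c), the seminorm is $2\|\cdot\|_q$, where $1/p+1/q=1$.
Let $M=\sum_t\epsilon_tx_t$.
Since $\frac12(|a+b|^q+|a-b|^q)\le|a|^q+|b|^q$ for $q\in[1,2]$, we have $\E\|M\|_q^q\le m$.
Also $\E\|M\|_q\le d^{1/2-1/p}\,\E|M|\le d^{1/2-1/p}\sqrt m$.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Write $M_t=\sum_{s\le t}\epsilon_sx_s$, with predictable $x_s\in G$, and define
\[
\Psi(z)=\sup\E\big[q(z+M_\tau)-\alpha\tau\big].
\]
The supremum is over all such sequences and all bounded stopping times $\tau$.
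This function is convex, and $\tau=0$ shows that $\Psi\ge q$.
Splitting time into intervals of length $m$ gives
\[
\E\|M_\tau\|\le\sum_{j\ge0}\Pr[\tau>jm]\,\alpha m\le\alpha(m+\E\tau).
\]
Therefore $\Psi\le q+\alpha m$.

Let $x\in G$.
Starting at $z$, one may take a step $\epsilon_1x$ and then continue nearly optimally from $z+\epsilon_1x$.
This shows that $\Psi(z+x)+\Psi(z-x)-2\Psi(z)\le2\alpha$.

Now let $\|x\|_G=s>0$, and put $g(t)=\Psi(z+tx/s)+\Psi(z-tx/s)-2\Psi(z)$.
For an integer $k\ge1$, the value $g(k)$ is the sum over integers $|j|<k$ of $k-|j|$ times the second difference of $\Psi$ at $z+jx/s$ with step $x/s$.
So $g(k)\le2\alpha k^2$.
Take $k=\lceil s\rceil$.
Since $g$ is convex and $g(0)=0$, we get $g(s)\le(s/k)g(k)\le2\alpha s(s+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:decode}}\label{app:decode}

By Lemma~\ref{lem:cdp}, each round costs $\eta\Delta^2=\rho/T$, which gives the privacy claim.

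Let $F_t=\E_{\nu_X}h_{\pi_t}$, $v_t(y)=h_{\pi_t}(y)-F_t$ and $\xi_t=a_t-F_t$.
Expanding the square in the update shows that $\pi_{t+1}\propto\omega_t$, where
\[
\omega_t(y)=\exp\Big(\sum_{s\le t}\big(\eta\ip{v_s(y)}{\xi_s}-\tfrac\eta2|v_s(y)|^2\big)\Big).
\]
Let $\Phi_t=|\cY|^{-1}\sum_y\omega_t(y)$, so that $\Phi_0=1$.
Given the past, $\xi_t\sim\mathcal N(0,I/(2\eta))$, and therefore
\[
\E\Big[\frac{\Phi_t}{\Phi_{t-1}}\,\Big|\,\xi_1,\dots,\xi_{t-1}\Big]=\E_{y\sim\pi_t}e^{-\eta|v_t(y)|^2/4}\le1-\frac\eta8Q(\pi_t)\le e^{-\eta Q(\pi_t)/8}.
\]
Here we used $\eta|v_t(y)|^2\le\eta B^2\le1$, and $e^{-x}\le1-x/2$ on $[0,1]$.
Thus $\Phi_t\exp(\frac\eta8\sum_{s\le t}Q(\pi_s))$ is a supermartingale.
By Markov's inequality, with probability at least $1-\beta$,
\[
\log\Phi_T+\frac\eta8\sum_tQ(\pi_t)\le\log(1/\beta).
\]
On the other hand, $\E_{\nu_X}v_t=0$ for every $t$. So for every value of the noise,
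\[
\log\Phi_T\ge\E_{y\sim\nu_X}\log\omega_T(y)-\log|\cY|=-\frac\eta2\sum_t\Var_{\nu_X}(h_{\pi_t})-\log|\cY| .
\]
Combine the last two displays and divide by $\eta T/8=\rho/(8\Delta^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:features}}\label{app:features}

\paragraph{Duality.}
Let $f_\pi$ maximize $\Var_\pi(f)$ over maps $f:\cY\to\R^{|\cY|}$ with $|f(y)-f(y')|^2\le\varphi(2(y-y'))$ for all $y\ne y'$.
The maximum $V$ is attained, by compactness after fixing the value of $f$ at one point.
This is a semidefinite program in the Gram matrix of $f$, and a small multiple of the identity is strictly feasible.
By strong duality there are weights $c_{yy'}\ge0$ on unordered pairs such that
\begin{equation}\label{eq:dual}
\sum_{\{y,y'\}}c_{yy'}\,\varphi(2(y-y'))=V,\qquad\sum_{\{y,y'\}}c_{yy'}\,(g(y)-g(y'))^2\ge\Var_\pi(g)\quad\text{for all }g:\cY\to\R .
\end{equation}

Let $N$ be a large integer and $\delta=\tau/N$.
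Define a Markov kernel by $P(y,y')=\delta c_{yy'}/\pi(y)$ for $y\ne y'$, with the remaining mass on $y$.
For large $N$, all holding probabilities are at least $1/2$.
The kernel is reversible with respect to $\pi$.
By \eqref{eq:dual}, its spectrum on mean-zero functions lies in $[0,1-\delta]$.
Let $Z_0,\dots,Z_N$ be the stationary chain.
The first part of \eqref{eq:dual} gives
\begin{equation}\label{eq:step}
\E\,\varphi(2(Z_1-Z_0))=2\delta V .
\end{equation}

\paragraph{The chain forgets its starting point.}
By John's theorem and the spectral bound,
\[
\E\big\|\E[Z_N\mid Z_0]-\bar y_\pi\big\|\le\sqrt d\,(1-\delta)^N\big(\E\|Z_0-\bar y_\pi\|_H^2\big)^{1/2}\le\sqrt d\,e^{-\tau}D .
\]
The triangle inequality and Jensen's inequality then give
\begin{equation}\label{eq:forget}
\E_\pi\|y-\bar y_\pi\|\le\E\|Z_N-Z_0\|+\sqrt d\,e^{-\tau}D .
\end{equation}

\paragraph{The chain does not travel far.}
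Let $b(y)=\E[Z_1-Z_0\mid Z_0=y]$.
The vectors $\zeta_s=Z_s-Z_{s-1}-b(Z_{s-1})$ are martingale differences.
Let $M$ be their sum, and let $M'$ be the same sum for the reversed path:
\[
M=Z_N-Z_0-\sum_{s=0}^{N-1}b(Z_s),\qquad M'=Z_0-Z_N-\sum_{s=1}^Nb(Z_s).
\]
By reversibility, $M$ and $M'$ have the same law.
Since $2(Z_N-Z_0)=M-M'+b(Z_0)-b(Z_N)$,
\begin{equation}\label{eq:travel}
\E\|Z_N-Z_0\|\le\E\|M\|+\E\|b(Z_0)\| .
\end{equation}
As $\varphi$ is convex and even, $\varphi(\zeta_1)\le\frac12\varphi(2(Z_1-Z_0))+\frac12\varphi(2b(Z_0))$.
By Jensen's inequality and \eqref{eq:step}, $\E\varphi(\zeta_s)\le2\delta V$ for every $s$.
Apply \eqref{eq:breg} at each step of the martingale.
The linear terms have mean zero, so
\[
\E\|M\|\le\E\Psi(M)\le\Psi(0)+N\cdot2\delta V=\Psi(0)+2\tau V .
\]
Finally, $b$ is $\delta$ times a function that does not depend on $N$.
Combining \eqref{eq:forget} with \eqref{eq:travel} and letting $N\to\infty$ proves the theorem. \qed

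\subsection{Proof of Theorem~\ref{thm:agg}}\label{app:agg}

Put $\tau=\log(48\sqrt d)$ and $A=120\tau+63=O(\log d)$.
The algorithm has $J$ stages, each with budget $\rho'=\rho/J$ and failure probability $\beta'=\beta/J$.

\paragraph{One stage.}
A stage receives a public ball of radius $R'$.
Let $\cY$ be a $\gamma$-net inside this ball, with $\gamma=R'/(16A)$ and $\log|\cY|=O(d\log\log(16d))$.
Replace each $x_i$ by its nearest point of $\cY$, and let $\nu_X$ be the resulting empirical distribution.
Take $f_\pi$ from Theorem~\ref{thm:features}, with $\Psi=\|\cdot\|$, $\varphi=2\|\cdot\|$ and $D=2R'$, and set
\[
h_\pi(y)=\Big(f_\pi(y),\ \sqrt{\|y-\bar y_\pi\|}\Big).
\]
Then $|h_\pi(y)-h_\pi(y')|^2\le5\|y-y'\|$.
So \eqref{eq:framework} holds with $B^2=10R'$ and $\Delta=B/n$.
The stage runs Algorithm~\ref{alg:decode}, whose output $\hat y$ lies in the ball.
Assume that the event of Theorem~\ref{thm:decode} occurs.

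Let $c$ be any point of the ball, and let $a=\frac1n\sum_i\|x_i-c\|$.
Rounding moves $x_i$ by at most $\|x_i-c\|+\gamma$.
Hence $a':=\E_{\nu_X}\|y-c\|\le2a+\gamma$.
With $y,y'$ drawn independently from $\nu_X$, we have $\Var_{\nu_X}(h_\pi)=\frac12\E|h_\pi(y)-h_\pi(y')|^2\le5a'$.
Therefore
\begin{equation}\label{eq:aggQ}
\frac1T\sum_tQ(\pi_t)\le20a'+\frac{80R'\log(|\cY|/\beta')}{\rho'n^2}.
\end{equation}

Fix $\pi$, and write $s=\E_\pi\|y-\bar y_\pi\|$.
By Theorem~\ref{thm:features} and \eqref{eq:Q}, $s\le2\tau Q(\pi)+R'/24$.
Applying \eqref{eq:Q} to the last coordinate of $h_\pi$ gives
\[
\sqrt{\|c-\bar y_\pi\|}\le\sqrt{a'}+\E_{\nu_X}\sqrt{\|y-\bar y_\pi\|}\le\sqrt{a'}+\sqrt{Q(\pi)}+\sqrt s .
\]
Squaring, we get $\|c-\bar y_\pi\|\le3a'+(6\tau+3)Q(\pi)+R'/8$.
Average over $\pi_1,\dots,\pi_T$ and use \eqref{eq:aggQ}:
\begin{equation}\label{eq:halve}
\|c-\hat y\|\le Aa'+\frac{80(6\tau+3)R'\log(|\cY|/\beta')}{\rho'n^2}+\frac{R'}8\le2Aa+\frac{R'}4 .
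\end{equation}
The last step uses $A\gamma=R'/16$, and the fact that \eqref{eq:agg-n} makes the middle term at most $R'/16$.

\paragraph{All stages.}
Let $o_0=0$ and $R_j=2^{-j}R$.
For $0\le j<J$, run a stage on the ball with center $o_j$ and radius $R_j$, and call its output $o_{j+1}$.
Return $o_J$.
This is $\rho$-CDP by composition.
With probability at least $1-\beta$, the event of Theorem~\ref{thm:decode} occurs in every stage.
These events do not depend on $c$.

Let $\|c\|\le R$.
By \eqref{eq:halve}, if $c$ lies in the $j$-th ball and $8Aa\le R_j$, then $c$ lies in the next ball.
If $8Aa\le R_j$ for all $j<J$, we conclude that $\|c-o_J\|\le R_J\le r$.
Otherwise let $j$ be the first index with $R_j<8Aa$.
Then $\|c-o_j\|\le R_j$ and $\|o_J-o_j\|\le\sum_{i\ge j}R_i\le2R_j$, so $\|c-o_J\|\le24Aa$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

Let $\mu=\frac1n\sum_ix_i$ and $\sigma=\max_{x\in G}\|x\|$.
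By Lemma~\ref{lem:rad}(b), $\sigma\le\sqrt{2m}\,\alpha$.
Let $\cY\subset G$ be a $(1/m)$-net in $\|\cdot\|_G$ with $|\cY|\le(3m)^d$.
Draw $m$ records independently and uniformly from $X$, and round their mean to the nearest point of $\cY$ in $\|\cdot\|_G$.
Let $\nu_X$ be the law of the result.

\paragraph{The queries.}
Take $\Psi$ from Lemma~\ref{lem:potential} with $q=\|\cdot\|$.
The function $z\mapsto\Psi(mz)/m$ dominates $\|\cdot\|$ and is at most $\alpha$ at $0$.
Its second differences are at most $\varphi(x)=2\alpha(\|x\|_G+m\|x\|_G^2)$.
Take $f_\pi$ from Theorem~\ref{thm:features} for this function, with $D=2\sigma$, and set
\[
h_\pi(y)=\big(f_\pi(y),\ \|y-\bar y_\pi\|/\sqrt\alpha\big).
\]
Since $\|y-y'\|_G\le2$ on $\cY$, the first condition in \eqref{eq:framework} holds with a finite $B$ independent of $\pi$.

Changing one draw moves the rounded mean by at most $4/m$ in $\|\cdot\|_G$.
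The squared change in $h_\pi$ is then at most
\[
2\alpha\Big(\frac8m+\frac{64}m\Big)+\frac{16\sigma^2}{m^2\alpha}\le\frac{176\alpha}m .
\]
The Efron--Stein inequality gives $\Var_{\nu_X}(h_\pi)\le88\alpha$.
For neighbors $X,X'$, draw the same indices from both.
The expected number of differing draws is at most $m/n$, so we may take $\Delta=\frac mn\sqrt{176\alpha/m}$.
Run Algorithm~\ref{alg:decode} and let $\hat\mu=\hat y\in G$.
By Theorem~\ref{thm:decode}, this is $\rho$-CDP, and with probability at least $1-\beta$,
\[
\frac1T\sum_tQ(\pi_t)\le352\alpha+1408\alpha\cdot\frac{m\log(|\cY|/\beta)}{\rho n^2}\le1760\alpha .
\]

\paragraph{Accuracy.}
Let $\tau=\log(2dm)$.
Then $\sqrt d\,e^{-\tau}D\le2\alpha$, so Theorem~\ref{thm:features} gives $\E_\pi\|y-\bar y_\pi\|\le3\alpha+2\tau Q(\pi)$.
The mean of $\nu_X$ is within $\sigma/m\le2\alpha$ of $\mu$.
Applying \eqref{eq:Q} to the last coordinate of $h_\pi$, we get
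\begin{align*}
\|\mu-\bar y_\pi\|&\le2\alpha+\E_{\nu_X}\|y-\bar y_\pi\|\\
&\le2\alpha+\E_\pi\|y-\bar y_\pi\|+\sqrt{\alpha Q(\pi)}\ \le\ 6\alpha+(2\tau+1)Q(\pi).
\end{align*}
Averaging over $\pi_1,\dots,\pi_T$ gives $\|\mu-\hat\mu\|=O(\alpha\tau)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:oracle}}\label{app:oracle}

Write $w=w(z)$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Part (a) is a rearrangement of $\Psi(z+v)=\sup_{u\in\cW}\{\ip{z+v}u-\psi(u)\}$.
For $x\in G$, \eqref{eq:smooth} and \eqref{eq:breg} give $\Gamma_z(x)\le4\alpha$.
Together with (a), this gives (b).

Part (c) is immediate if $D_z(u)\le2^k\alpha$.
Otherwise let $\theta=2^k\alpha/D_z(u)$ and $u'=w+\theta(u-w)$.
By convexity $D_z(u')\le2^k\alpha$, so $\theta|\ip v{u-w}|\le\|v\|_{z,k}$.

For (d), let $M$ be a sum of $2^k$ terms as in Definition~\ref{def:rad}.
By (a), and since $\Gamma_z\ge0$,
\[
\|M\|_{z,k}\le2^k\alpha+\Gamma_z(M)+\Gamma_z(-M).
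\]
By \eqref{eq:smooth}, each step raises the expectation of $\Psi$ by at most $2\alpha$.
As $\E M=0$, we get $\E\Gamma_z(\pm M)\le2\alpha\cdot2^k$, which proves (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
In the ideal oracle every estimate is accurate and lies in $G$.
By Lemma~\ref{lem:local}(c), for all $0\le k\le K$ and $u\in\cW$,
\begin{equation}\label{eq:level}
|\ip{\hat\mu_k-g}{u-w}|\le\kappa\big(\alpha+2^{-k}D_z(u)\big).
\end{equation}
The levels telescope, so $\E\hat g=\E\hat\mu_K$.
The bias bound follows from \eqref{eq:level} with $2^K=T$.

For $k\ge1$, \eqref{eq:level} gives $|\ip{\hat\mu_k-\hat\mu_{k-1}}{u-w}|\le\kappa(2\alpha+3\cdot2^{-k}D_z(u))$.
For $k=0$, Lemma~\ref{lem:local}(b) gives $|\ip{\hat\mu_0}{u-w}|\le4\alpha+D_z(u)$.
Since $2^{-k-1}\le p_k\le2^{-k}$ and $\kappa\ge1$, at every level
\[
|\ip{\hat g}{u-w}|\le8\kappa\big(2^k\alpha+D_z(u)\big)\quad\text{for all }u\in\cW .
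\]
By Lemma~\ref{lem:local}(a) and $\eta=1/(8\kappa)$, we obtain $\Gamma_z(-\eta\hat g)\le2^k\alpha$.
Finally, $\sum_kp_k2^k\le K+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sco}}\label{app:sco}

\paragraph{Privacy.}
The levels are independent of the data, so we condition on them.
If the algorithm passes line~\ref{line:cap}, then phase $j$ costs at most
\[
2\sum_t\rho_{k_{j,t}}\le\frac{2T\big(2K+2+\log(1/\beta)\big)\big(d\log(3T)+\log(1/\beta)\big)}{n_0^2}=O\Big(\frac{dm\Lambda^5}{n^2}\Big).
\]
This is at most $\rho$ by hypothesis.
Each record is used in at most one phase, so the algorithm is $\rho$-CDP.

\paragraph{Reduction to the ideal run.}
The \emph{ideal run} omits line~\ref{line:cap} and uses the ideal oracle.
In any one phase, the variables $2^{k_{j,t}}/T$ are independent, lie in $[0,1]$, and have total mean at most $K+1$.
Since $e^x\le1+2x$ on $[0,1]$, the exponential of their sum has mean at most $e^{2K+2}$.
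So a phase triggers line~\ref{line:cap} with probability at most $\beta$.
Each phase computes at most $2T$ estimates.
Hence the real and ideal runs can be coupled to agree except with probability $J(2T+1)\beta\le1/m$.

The excess risk of any point of $\cW$ is at most $\cR_1\le\sqrt{2m}\,\alpha$.
The expected risks of the two runs therefore differ by at most $\alpha$.
From now on we analyze the ideal run.

\paragraph{One phase.}
Fix a block $S$, a starting point $z_0$, and $\lambda\ge1/m$.
Let $u$ minimize $F=L_S+\lambda D_{z_0}$ over $\cW$.
A minimizer exists because $F$ is lower semicontinuous.
We claim that the output $\bar z=\frac1T\sum_{t=1}^Tz_t$ of the phase satisfies
\begin{equation}\label{eq:phase}
2\lambda\,\E D_{\bar z}(u)\le\lambda D_{z_0}(u)+32\kappa(K+2)\alpha .
\end{equation}

Write $w_t=w(z_t)$ and $y_t=z_t-\eta\hat g_t$.
By the definitions of $D$ and $\Gamma$,
\[
D_{y_t}(u)=D_{z_t}(u)+\Gamma_{z_t}(-\eta\hat g_t)-\eta\ip{\hat g_t}{w_t-u}.
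\]
The function $D_{y_t}+\eta\lambda D_{z_0}-(1+\eta\lambda)D_{z_{t+1}}$ is constant on $\cW$, since both the $\psi$ terms and the linear terms cancel.
Its value at $w_{t+1}$ is at least $\eta\lambda D_{z_0}(w_{t+1})$.
Evaluating it at $u$ gives
\begin{multline}\label{eq:md}
(1+\eta\lambda)D_{z_{t+1}}(u)+\eta\ip{\hat g_t}{w_t-u}+\eta\lambda\big(D_{z_0}(w_{t+1})-D_{z_0}(u)\big)\\
\le D_{z_t}(u)+\Gamma_{z_t}(-\eta\hat g_t).
\end{multline}
By Lemma~\ref{lem:oracle} and the convexity of $L_S$,
\[
\E\ip{\hat g_t}{w_t-u}\ge\E\big[L_S(w_t)-L_S(u)-\kappa\alpha-\kappa D_{z_t}(u)/T\big].
\]
Since $D_{z_0}(w_0)=0$, we have $\sum_{t<T}D_{z_0}(w_{t+1})\ge\sum_{t<T}D_{z_0}(w_t)$.
Sum \eqref{eq:md} over $0\le t<T$ and take expectations.
Discard the nonnegative terms $F(w_t)-F(u)$ and $D_{z_T}(u)$.
With $\bar D=\frac1T\sum_{t=1}^T\E D_{z_t}(u)$ and $\eta\kappa=1/8$, this leaves
\[
\eta\lambda T\,\bar D\le D_{z_0}(u)+T(K+1)\alpha+\frac{T\alpha}8+\frac{D_{z_0}(u)}{8T}+\frac{\bar D}8 .
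\]
As $\eta\lambda T\ge8$, it follows that
\[
\bar D\le\frac{2D_{z_0}(u)+T(K+2)\alpha}{\eta\lambda T/2}\le\frac12D_{z_0}(u)+\frac{16\kappa(K+2)\alpha}\lambda .
\]
Since $D_z(u)$ is convex in $z$, we have $\E D_{\bar z}(u)\le\bar D$, and \eqref{eq:phase} follows.

\paragraph{Stability of the minimizer.}
Let $u$ and $u'$ be the minimizers for neighboring blocks $S$ and $S'$, with objectives $F$ and $F'$.
Put $\delta=\|u-u'\|_{G^\circ}$ and $\bar u=(u+u')/2$.
For any $x\in G$ and $z\in\R^d$, the definition of $\psi$ and \eqref{eq:smooth} give
\begin{align*}
\frac{\psi(u)+\psi(u')}2&\ge\frac{\ip{z+x}u-\Psi(z+x)+\ip{z-x}{u'}-\Psi(z-x)}2\\
&\ge\ip z{\bar u}-\Psi(z)+\frac{\ip x{u-u'}}2-2\alpha .
\end{align*}
Taking suprema over $z$ and $x$ shows that $\frac12(\psi(u)+\psi(u'))-\psi(\bar u)\ge\delta/2-2\alpha$.
Hence
\[
F(u)\le F(\bar u)\le\tfrac12\big(F(u)+F(u')\big)-\lambda(\delta/2-2\alpha),
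\]
that is, $F(u')-F(u)\ge\lambda(\delta-4\alpha)$.
Likewise $F'(u)-F'(u')\ge\lambda(\delta-4\alpha)$.
The function $F-F'$ is $(2/n_0)$-Lipschitz, so adding these gives $2\lambda(\delta-4\alpha)\le2\delta/n_0$.
The hypothesis $n\ge Cm\Lambda$ implies $\lambda n_0\ge2$, and so $\delta\le8\alpha$.
By stability,
\begin{equation}\label{eq:gen}
\E_S[L_\cD(u)-L_S(u)]\le8\alpha .
\end{equation}

\paragraph{All phases.}
Let $u_0=w^*$, and for $j\ge1$ let $u_j$ minimize $L_{S_j}+\lambda_jD_{z^{(j-1)}}$.
With $\lambda_{j+1}=2^j/m$ for $0\le j\le J$, define
\[
\Phi_j=\E\big[L_\cD(u_j)+\lambda_{j+1}D_{z^{(j)}}(u_j)\big].
\]
Then $\Phi_0\le L_\cD(w^*)+\alpha$.
Let $\gamma=8\alpha+32\kappa(K+2)\alpha=O(\Lambda^2\alpha)$.
The block $S_j$ is independent of $(u_{j-1},z^{(j-1)})$.
By \eqref{eq:phase} and \eqref{eq:gen}, and then by the optimality of $u_j$,
\begin{align*}
\Phi_j&\le\E\big[L_{S_j}(u_j)+\lambda_jD_{z^{(j-1)}}(u_j)\big]+\gamma\\
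&\le\E\big[L_{S_j}(u_{j-1})+\lambda_jD_{z^{(j-1)}}(u_{j-1})\big]+\gamma\ =\ \Phi_{j-1}+\gamma .
\end{align*}
Finally $\lambda_{J+1}=1$, so Lemma~\ref{lem:local}(b) yields
\[
\E L_\cD(w^{priv})\le\Phi_J+4\alpha\le L_\cD(w^*)+5\alpha+J\gamma=L_\cD(w^*)+O(\Lambda^3\alpha).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:law}}\label{app:law}

Let $P=C'\log^5(2dn)$ for a large constant $C'$.
If $m^*<2P$, output a fixed point of $\cW$ for SCO, or $0$ for mean estimation.
The error is at most $\cR_1\le m^*\cR_{m^*}\le2P\,\cR_{m^*}$.

Otherwise, let $m\ge2$ be the largest power of two with $m\le m^*/P$.
By Lemma~\ref{lem:rad}(a), $\cR_m\le2P\,\cR_{m^*}$.
Since $m^*\le\min\{n,2\rho n^2/d\}$, the hypotheses of Theorem~\ref{thm:sco} hold, and the claim for SCO follows.

For mean estimation, apply Theorem~\ref{thm:mean} with $\alpha=\cR_m$ and $\beta=1/m$; the case $\cR_m=0$ is trivial.
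The failure event contributes at most $2\cR_1/m\le2\cR_m$ to the expected error.
By symmetrization, the sample mean is within $2\cR_n\le4\cR_{m^*}$ of the population mean in expectation. \qed

\subsection{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:lb-lp}}\label{app:lb}

Given a norm on $\R^b$, let $\cV$ be a $\frac1{16}$-separated subset of its unit ball with $|\cV|\ge16^b$.
Suppose the distributions $(P_v)_{v\in\cV}$ have pairwise total variation distance at most $\theta\le\sqrt{b/\rho}/(2n)$.
As $\rho\le1$, we have $\rho(n^2\theta^2+n\theta)\le b$.
For uniform $v\in\cV$, Lemma~\ref{lem:fano} shows that every $\rho$-CDP estimator has
\begin{equation}\label{eq:lb}
\E\|\hat v-v\|\ge\frac1{32}\Big(1-\frac{b+\log2}{b\log16}\Big)\ge\frac1{96}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(a) Take a $3r$-separated set $\cV'$ in the ball of radius $R$, of size at least $(R/3r)^d$.
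On $n$ copies of $v\in\cV'$, the output is within $r$ of $v$ with probability at least $0.9$, and it then determines $v$.
Apply Lemma~\ref{lem:fano} with the discrete metric and $\theta=1$.
It gives $\rho(n^2+n)+\log2\ge0.8\log|\cV'|$, and the claim follows.

(b) Take $b=d$ and $\theta=\min\{1,\sqrt{d/\rho}/(2n)\}$.
For mean estimation, let $P_v$ put mass $\theta$ on $v$ and the rest on $0$.
Its mean is $\theta v$.
For SCO, let $P_v$ put mass $\theta$ on a record with loss $\|w-v\|$, and the rest on a record with loss $0$.
The excess risk of $w$ is $\theta\|w-v\|$.
In both cases \eqref{eq:lb} gives expected error at least $\theta/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-lp}]
Let $m=\rho n^2/d$, $s=\min\{\lceil m\rceil,d\}$ and $b=\lfloor d/s\rfloor\ge d/(2s)$.
Write $w_1,\dots,w_s$ for $s$ disjoint blocks of $b$ coordinates of $w$.
Draw $v_1,\dots,v_s$ independently and uniformly from the set $\cV$ for $\ell_p^b$, and put
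\[
\theta=\min\Big\{\frac1s,\ \frac{\sqrt{b/\rho}}{2n}\Big\}\ge\min\Big\{\frac1s,\ \frac1{\sqrt{8sm}}\Big\}.
\]
For each $j$, the distribution puts mass $\theta$ on a record with loss $\|w_j-s^{-1/p}v_j\|_p$.
The remaining mass is on a record with loss $0$.
These losses are convex and $1$-Lipschitz, and the point with blocks $s^{-1/p}v_j$ lies in the unit ball and has zero risk.
The excess risk of $w$ is therefore
\[
\theta s^{-1/p}\sum_{j=1}^s\|s^{1/p}w_j-v_j\|_p .
\]
With the other blocks fixed, changing $v_j$ moves the distribution by at most $\theta$ in total variation.
Applying \eqref{eq:lb} to each block gives expected excess risk at least $\theta s^{1-1/p}/96$.
This is $\Omega(1)$ if $m\le1$, $\Omega(m^{-1/p})$ if $1<m\le d$, and $\Omega(d^{1/2-1/p}m^{-1/2})$ if $m>d$.
\end{proof}

\end{document}
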